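# Two Constraints Suffice: A Tight Lower Bound for Fixed-Coefficient Lagrangian Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu's smoothed Lagrangian method (SLM) has an $\mathcal O(1/T)$ guarantee for the squared KKT residual of nonconvex problems with one Polyak-Łojasiewicz value-function constraint. Its extension to several constraints was left open. We show that the rate does not extend.

We consider all methods that update a finite primal and dual memory linearly, with constant or periodic scalar coefficients, and that pass two scalar stability tests. Tune such a method in any way for a budget of $N$ oracle calls. Then there are a two-constraint problem, satisfying a uniform Mangasarian-Fromovitz condition, and an initial memory for which at least half of the iterations contain a query with squared residual $\Omega(N^{-4/5})$. With three constraints, every iteration does. The exponent is exact: a method in the class attains it, given bounded gradients and exact value functions.

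We also construct one fixed two-constraint problem on which SLM, with any constant step-sizes passing the tests and a stable averaging step, stays away from the KKT pairs for an open set of starting points.

## 1 Introduction

We study the multi-constraint form of the structured problem in [1]:

$$\min_{x\in\mathcal X,\,y} f(x,y)\quad\text{s.t.}\quad c_i(x,y)\triangleq g_i(x,y)-g_i^*(x)-\delta\le0,\quad i=1,\dots,m,\tag{1}$$

where $\mathcal X$ is convex and compact, $g_i^*(x)=\min_y g_i(x,y)$, and $\delta>0$. A single model $y$ must be $\delta$-optimal for each of $m$ lower-level tasks.

For $m=1$ and $g_1$ satisfying the Polyak-Łojasiewicz (PŁ) condition, Lu [1] gives an $\mathcal O(1/T)$ bound on the average squared KKT residual of SLM under a local regularity condition. The PŁ inequality keeps the gradient of the active constraint away from zero, and this yields a dual error bound. The restriction to one constraint is named there as a limitation.

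With two constraints, both gradients can be large while their difference is small. One combination of the multipliers then reacts slowly. We ask whether better step-sizes, momentum, augmentation or additional smoothing sequences can compensate, and we determine the best rate that such linear modifications can reach.

**Table 1:** Rates for the squared residual after $T$ iterations. The stationarity measures differ slightly between rows.

| Reference | Constraints | Methods | Rate |
|---|---|---|---|
| [1] | one | SLM | $\mathcal O(T^{-1})$ |
| [3, 6] | any number (minimax form) | smoothed descent-ascent, prescribed steps | $\Theta(T^{-1/2})$ |
| [5, 6] | any number | smoothing and dual regularization | $\mathcal O(T^{-2/3})$ |
| [7] | any number (minimax form) | single loop, dual momentum | $\mathcal O(T^{-4/5})$ |
| **Theorem 1** | **two** | **all admissible fixed-coefficient methods** | $\Omega(T^{-4/5})$ |

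### 1.1 Related Work

**Smoothed Lagrangian Methods.** The smoothing technique is due to Zhang and Luo [2]. For nonlinear problems, its $\mathcal O(1/T)$ guarantees in [3, 4, 5] use strict complementarity or regularity of the active gradients. Dual regularization and momentum give the weaker rates in Table 1. Our upper bound follows the design of [7, 8], and we claim no novelty for that design.

**Lower Bounds for Particular Methods.** Li, Nagarajan, Pan and Zhang [6] prove tightness for several descent-ascent schemes under prescribed step-size conditions. Li, Deng, Hu and Cui [9] treat a linearized augmented Lagrangian scheme over a range of its parameters. They combine a slow instance with instances on which the scheme never succeeds, and this is the closest precedent for our argument. Both works analyze particular update formulas, whereas we allow arbitrary finite memory.

**Oracle Lower Bounds.** The chain constructions in [10, 11] use many dual variables. With two constraints the obstruction cannot be a lack of information. Methods that solve a subproblem built from the individual constraint gradients retain the unconstrained rate under the Mangasarian-Fromovitz condition (MFCQ) [12].

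**Techniques.** Polynomial dependence on a problem parameter underlies lower bounds for oblivious convex methods [13], and our use of it is related to gain-margin limits in control [14]. Cycles, slow passages past saddles, and limit cycles of descent-ascent dynamics appear in [15], [16] and [17], respectively.

### 1.2 Main Contributions of This Work

▶ Every admissible fixed-coefficient method has worst-case squared residual $\Omega(N^{-4/5})$ with two constraints. The worst case is over instances and initial memories. The constant does not depend on the memory size or the period. In the unsquared convention, the bound is $\Omega(\epsilon^{-5/2})$ calls.

▶ A one-call method in the class attains this rate, so the exponent cannot be improved.

▶ One fixed problem in two variables traps every consistent one-call method, started at rest, near a limit cycle.

Complete proofs are in the supplement. None relies on a theorem of [1].

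**Notations:** Let $v=(x,y)$, $\mathcal V=\mathcal X\times\mathbb R^d$, $\mathcal L(v;\lambda)=f(v)+\langle\lambda,c(v)\rangle$ and $\mathcal B=[0,\Lambda]^m$. We write $\mathcal P$ for projection and $\operatorname{spr}$ for spectral radius. The squared KKT residual is

$$R(v,\lambda)=\|v-\mathcal P_{\mathcal V}[v-\nabla_v\mathcal L(v;\lambda)]\|^2+\sum_i\big([c_i(v)]_+^2+(\lambda_ic_i(v))^2+[-\lambda_i]_+^2\big).$$

## 2 Fixed-Coefficient Lagrangian Methods

Our hard instances have no variable $x$, and their value functions are supplied exactly. We therefore restrict only the updates of $y$ and $\lambda$.

### 2.1 Linear Recursions

A method stores finitely many primal vectors, the rows of $Y_n$, and finitely many dual vectors, the rows of $Z_n$. With vectors written as rows, call $n$ is

$$y_n=C_nY_n,\qquad Y_{n+1}=A_nY_n+B_n\nabla_y\mathcal L(y_n;\lambda_n),\tag{2a}$$

$$\lambda_n=C_n'Z_n+d_n\,c(y_n),\qquad Z_{n+1}=A_n'Z_n+B_n'\,c(y_n).\tag{2b}$$

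The coefficients are real and have period $k$ in $n$. They may depend on $m$, on the budget and on the constants of the problem class, but not on the instance or its dimension.

Iteration $t$ consists of calls $kt,\dots,kt+k-1$. We let $R^t$ be the largest value of $R(y_n,\lambda_n)$ among these calls. For $k=1$, it is simply the residual of the iterate.

The dual update may contain projections or other safeguards. We require only that they do nothing along any bounded two-sided solution of (2b), with arbitrary inputs, whose multipliers all lie in $[1/4,1]^m$.

### 2.2 Admissibility

A method is *admissible* if (2) passes two tests.

**T1.** On $\min\{-u:u\le0\}$, the recursion converges from every initial memory to one $k$-periodic orbit. On that orbit, $|u_n|\le1$ and $|\lambda_n-1|\le1/10$.

**T2.** On the unconstrained function $-s^2/2$, recursion (2a) does not converge to zero from every initial memory.

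Thus the method must roughly solve the simplest constrained problem, and a strict maximum must not attract all its trajectories.

### 2.3 Examples

With one multiplier per constraint, the $y$ and $\lambda$ updates of SLM are

$$\begin{aligned}\lambda_n&=\mathcal P_{\mathcal B}[\lambda_{n-1}+\tau c(y_n)],\\ y_{n+1}&=y_n-\alpha\big(\nabla_y\mathcal L(y_n;\lambda_n)+p(y_n-z_n)\big),\\ z_{n+1}&=z_n+\beta(y_{n+1}-z_n).\end{aligned}\tag{3}$$

This method is admissible whenever $\Lambda\ge1$, $0<\beta<1$, $0<\alpha p\le1$ and $0<\alpha\tau<2$, with $\alpha>0$ (Section A.2). Form (2) also accommodates primal and dual momentum, optimistic updates, quadratic penalties, linearized augmented Lagrangian steps and, with $k=2$, extragradient steps.

For the upper bound we use the following one-call method:

$$\begin{aligned}\bar\lambda_n&=\mathcal P_{\mathcal B}\Big[\frac{\lambda_{n-1}+\tau c(v_n)}{1+\tau r}\Big],&\lambda_n&=\bar\lambda_n+\rho(\bar\lambda_n-\bar\lambda_{n-1}),\\ v_{n+1}&=\mathcal P_{\mathcal V}\big[w_n-p^{-1}\nabla_v\mathcal L(v_n;\lambda_n)\big],&w_{n+1}&=w_n+\beta(v_{n+1}-w_n).\end{aligned}\tag{4}$$

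## 3 Theoretical Results

### 3.1 Assumptions

For $L\ge1$, let $\mathcal F_m(L)$ consist of the problems (1), together with a first query $v_0$, that satisfy the following.

**B1.** (Smoothness) The gradients of $f$ and of each $c_i$ are $L$-Lipschitz and bounded by $L$.

**B2.** (Initial gap) $f(v_0)-\inf f\le L$, $|c_i(v_0)|\le L$ and $\delta\le L$.

**B3.** (Uniform MFCQ) At every $v$ there is a unit vector $e$ such that $\langle\nabla_yc_i(v),e\rangle\ge1/L$ whenever $c_i(v)\ge-1/L$.

*Remark 1.* For $m=1$, the PŁ condition implies B3 with a suitable $L$. Each hard instance below also has a variant on which the same runs occur. In that variant, every constraint satisfies assumptions A1–A5 of [1] and the local regularity condition. The variant adds quadratic growth far from the runs, so its gradients are not globally bounded.

### 3.2 Lower Bound and Tightness

**Theorem 1.** *(Lower Bound)* There is an absolute constant $L_0$ with the following property. Fix $m\in\{2,3\}$, an admissible method of period $k$, and $T\ge1$. Put $N=kT$. Then there are an instance in $\mathcal F_m(L_0)$ and an initial memory such that

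$$R^t\ge\frac{N^{-4/5}}{40000}\tag{5}$$

for at least half of the indices $0\le t<T$ if $m=2$, and for all of them if $m=3$.

The run continues a solution defined at all negative times. At those times the memory is bounded, $\|y_n\|\le2$, and $\lambda_n\in[1/4,1]^m$.

*Remark 2.* The last assertion says that the initial memory is one the method itself produces. For $k=1$, the theorem also holds when $y_n$ is paired with $\lambda_{n-1}$, as in [1]. It therefore rules out the averaged $\mathcal O(1/T)$ guarantee for $m=2$.

**Theorem 2.** *(Matching Upper Bound)* Consider an instance in $\mathcal F_m(L)$ with exact evaluations of $c$ and $\nabla_v\mathcal L$. Set $\Lambda=L^2+2$, $\hat L=L(1+2m\Lambda)$, and

$$\gamma=\frac{T^{-1/5}}{2\sqrt{\hat L}},\quad p=11\hat L,\quad\tau=\frac1{\hat L},\quad r=\frac{\gamma^2}{\tau},\quad\rho=(1-\gamma)\Big(1-\frac\gamma2\Big),\quad\beta=\frac\gamma{24}.$$

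Then (4) is admissible. From any $v_0,w_0\in\mathcal V$ with $\|v_0-w_0\|\le L$, and any $\lambda_{-1},\bar\lambda_{-1}\in\mathcal B$, it satisfies

$$\frac1T\sum_{n<T}R(v_n,\lambda_n)\le C(L,m)\,T^{-4/5}.$$

For $L\ge L_0$, these starting conditions include the initial memories used in Theorem 1.

### 3.3 One Instance for All Step-Sizes

Call a method with $k=1$ *consistent* if both of the following hold.

- Each of $A$ and $A'$ has a simple eigenvalue $1$, and all its other eigenvalues lie in the open unit disc.
- $CA^nB\to-\gamma_1<0$ and $C'A'^nB'\to\gamma_2>0$.

The method starts *at rest* at $(y^\circ,\lambda^\circ)$ if $AY_0=Y_0$, $CY_0=y^\circ$, $A'Z_0=Z_0$ and $C'Z_0=\lambda^\circ$. SLM with $\Lambda\ge1$ is consistent whenever $\alpha,\beta,\tau>0$ and $|(1-\beta)(1-\alpha p)|<1$. For SLM, starting at rest means $z_0=y_0$.

**Theorem 3.** *(Non-Convergence)* There is one problem in $\mathcal F_2(L_0)$, with $y\in\mathbb R^2$, on which every consistent method has a run started at rest with $\inf_nR(y_n,\lambda_n)>0$. If the method also passes T1, this holds for a nonempty open set of starting points $(y^\circ,\lambda^\circ)$.

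## 4 Proof Sketch

The proof of Theorem 1 is a dichotomy. If a method is unstable for some pair of nearly parallel constraints, it has a permanent cycle. If it is stable for all such pairs, it escapes slowly from saddle points.

### 4.1 Separating the Two Multiplier Directions

**Lemma 1.** Let $m\in\{2,3\}$. Let $\phi$ be coercive, and let $h$ take values in the unit ball of $\mathbb R^{m-1}$. Suppose that their derivatives are bounded and Lipschitz, and that $\phi(s_0)-\inf\phi$ is bounded, all with absolute constants.

Then there are an instance in $\mathcal F_m(L_0)$ with variable $y=(u,s)$, and an orthogonal change of multipliers $\lambda\mapsto(\sigma,\nu)$, with the following property. Take

- a solution $(u_n,\sigma_n)$ of (2) for the problem in T1, with $|u_n|\le1$ and $|\sigma_n-1|\le1/10$;
- a solution $(s_n,\nu_n)$ of (2) for the Lagrangian $\phi+\langle\nu,h\rangle$ and constraint values $h$, with $\|\nu_n\|\le1/5$.

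Together they solve (2) on the instance, $\lambda_n\in[1/4,1]^m$, and

$$R(y_n,\lambda_n)\ge\|\nabla\phi(s_n)+\nabla h(s_n)^\top\nu_n\|^2+\tfrac1{16}\|h(s_n)\|^2.\tag{6}$$

### 4.2 Cycles or Slow Escape

Apply (2) to the scalar data $\phi=as^2/2$ and $h=\eta s$, and put $\theta=\eta^2$. In the variables $(Y,\eta Z)$, one call is the matrix

$$\begin{pmatrix}A_n+(a+\theta d_n)B_nC_n&B_nC_n'\\ \theta B_n'C_n&A_n'\end{pmatrix}.\tag{7}$$

Let $M(a,\theta)$ be the product of these matrices over one period. Test T1 gives $\operatorname{spr}M(0,1)<1$.

The matrix $M(-1,0)$ is block triangular. Its primal block $M_P$ is one iteration of (2a) on $-s^2/2$, so T2 gives $\operatorname{spr}M_P\ge1$.

**Lemma 2.** *(Cycle)* Suppose $M(a,\theta)$ has an eigenvalue of modulus one, where $|a|\le1$ and $0<\theta\le1$. Then the conclusion of Theorem 1 holds with $\theta^2/2500$ on the right of (5).

**Lemma 3.** *(Stability Forces Slow Escape)* Let $0<\theta_0\le1/4$. If $\operatorname{spr}M(-1,\theta)<1$ for all $\theta\in[\theta_0,1]$, then $\operatorname{spr}M_P\le\exp(3k\sqrt{\theta_0})$.

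**Lemma 4.** *(Staggered Saddles)* Suppose $1\le\operatorname{spr}M_P\le\exp(q)$ with $q>0$. Then the conclusion of Theorem 1 holds, for every $t<T$, with $\frac1{8(1+2qT)}$ on the right of (5).

*Proof of Theorem 1.* Take $\theta_0=N^{-2/5}/4$ and consider the rectangle $[-1,1]\times[\theta_0,1]$.

If $\operatorname{spr}M=1$ somewhere on it, Lemma 2 gives the bound $\theta_0^2/2500=N^{-4/5}/40000$.

Otherwise, continuity and $\operatorname{spr}M(0,1)<1$ give $\operatorname{spr}M<1$ on the whole rectangle. Lemmas 3 and 4 then give

$$R^t\ge\frac1{8(1+6\sqrt{\theta_0}N)}\ge\frac{N^{-4/5}}{32}.\qquad\square$$

## 5 A Worked Example

For SLM the cycle can be computed exactly. Take $\alpha=1/p$, $p>1$, $b=1-\beta\in(0,1)$, $a=-1$, and

$$\theta=\frac{\beta(p-b)}{\tau b(p-1)}.$$

The characteristic polynomial of (7) is then

$$\Big(\zeta-\frac bp\Big)\Big(\zeta^2-\Big(2-\frac{\beta^2}{b(p-1)}\Big)\zeta+1\Big).$$

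The values $\tau=p=20$ and $\beta=1/2$ appear in the experiments of [1]. With $\alpha=1/20$, they give $\theta=39/760$ and the polynomial $(\zeta-\frac1{40})(\zeta^2-\frac{75}{38}\zeta+1)$. Every small initial value of the $(s,\nu)$ memory, outside one line, leads to a permanent oscillation. The constraints are affine throughout the region visited.

## 6 Concluding Remarks

For admissible fixed-coefficient methods, the best worst-case rate with two constraints is $T^{-4/5}$. Recovering $T^{-1}$ on $\mathcal F_2$ requires leaving this class, for instance by adapting the multiplier step to the constraint gradients.

Theorem 1 does not cover adaptive coefficients, non-periodic schedules, or internal projections that act while all queried multipliers stay in $[1/4,1]^m$. For $k>1$, it bounds the worst query in an iteration. We do not know whether (5) can be forced at every iteration with two constraints, or from a start at rest.

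# Supplementary Material

## A Preliminaries

Fix a smooth cutoff $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let $H(s)$ be the Huber function of $[\|s\|-1]_+$. It vanishes on the unit ball, is coercive, and has a bounded Lipschitz gradient. We take $L_0\ge4$.

### A.1 Proof of Lemma 1 and Remark 1

**Construction.** Let $O$ be an orthogonal $m\times m$ matrix with first column $\mathbf 1/\sqrt m$. Define $\ell(y)=O\,(u,h(s))^\top$ and

$$\psi(t)=\begin{cases}0,&t\le-7/2,\\ \tfrac12(t+7/2)^2,&-7/2\le t\le-5/2,\\ t+3,&t\ge-5/2.\end{cases}$$

Let $f_0(0)=0$, with $f_0'=-1$ on $(-\infty,2]$, $f_0'(u)=u-3$ on $[2,3]$, and $f_0'=0$ afterwards. Set

$$f=f_0(u)+\phi(s),\qquad g_i=\psi(\ell_i),\qquad\delta=3.$$

Then $g_i^*=0$. Assumptions B1 and B2 hold with absolute constants when $|u_0|\le1$. If $c_i\ge-1$, then $\partial_uc_i=1/\sqrt m$, which gives B3.

**Decoupling.** If $|u|\le1$, then $\|\ell\|\le\sqrt2$, so $c=\ell$. With $(\sigma,\nu)^\top=O^\top\lambda$, we obtain

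$$\mathcal L=(-u+\sigma u)+\big(\phi(s)+\langle\nu,h(s)\rangle\big),\qquad O^\top c=(u,h(s))^\top.$$

Recursion (2b) applies the same scalars to every dual coordinate, so it commutes with $O$. Hence (2) splits as claimed.

Moreover, $|\lambda_i-\sigma/\sqrt m|\le\|\nu\|\le1/5$, which gives $\lambda_i\in[1/4,1]$. Therefore $\sum_i(\lambda_ic_i)^2\ge\|c\|^2/16\ge\|h\|^2/16$, and (6) follows.

**The variant.** Add $\frac12[u-10]_+^2$ to each $g_i$. This changes nothing for $u\le10$ and preserves Lipschitz gradients. The PŁ condition follows from two cases.

- If $\ell_i\le-5/2$, then $u<10$ and $(\partial_ug_i)^2=2g_i/m$.
- Otherwise, $(\partial_ug_i)^2\ge1/m+[u-10]_+^2$, while $g_i\le15+[u-10]_+^2$.

Feasible points have $\sqrt m\,u=\sum_i\ell_i\le0$. Their objective is $-u+\phi(s)$, so the feasible sublevel sets are bounded.

For local regularity, take a KKT point $\bar y$ of the problem with proximal term $\frac p2\|y-z\|^2$, and suppose $p\|\bar y-z\|<1$. Stationarity in $u$ forces a positive multiplier, so some $\ell_i$ vanishes. Since $|\ell_i-\ell_j|\le\sqrt2$, every gap $g_j-g_j^*$ is at least $3-\sqrt2>1$. $\square$

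### A.2 Admissibility and Consistency of SLM

Put $b=1-\beta$ and $b_0=b(1-\alpha p)$. For (3), the matrix $A$ has eigenvalues $1$ and $b_0$, and

$$C(\zeta I-A)^{-1}B=-\frac{\alpha(\zeta-b)}{(\zeta-1)(\zeta-b_0)}.$$

If $|b_0|<1$, this gives consistency, with $\gamma_1=\alpha\beta/(1-b_0)$ and $\gamma_2=\tau$.

On $-s^2/2$, the characteristic polynomial is $(\zeta-1)(\zeta-b_0)-\alpha(\zeta-b)$. It is negative at $1$, so it has a root larger than $1$. This proves T2.

On the problem in T1, the pair $(0,1)$ is a fixed point. The characteristic polynomial is

$$\pi(\zeta)=(\zeta-1)^2(\zeta-b_0)+\alpha\tau\zeta(\zeta-b).$$

By Jury's criterion, its roots lie in the open unit disc if

$$\pi(1)>0>\pi(-1),\qquad|b_0|<1,\qquad0<\alpha\tau(b-b_0)<2(1-b_0^2).$$

The conditions in Section 2.3 give $0\le b_0<b<1$ and $0<\alpha\tau<2$. These imply all the displayed inequalities.

## B Proofs for the Lower Bound

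In Lemmas 2 and 4, $(u_n,\sigma_n)$ is the periodic orbit from T1. The dual memory is bounded, so the safeguards are idle by Lemma 1.

### B.1 Proof of Lemma 2

An eigenvector for an eigenvalue $\zeta$ with $|\zeta|=1$ generates a bounded two-sided complex solution. It satisfies $(s_{n+k},\nu_{n+k})=\zeta(s_n,\nu_n)$.

Its queries do not all vanish. If they did, all inputs in (2) would vanish. The same nonzero, non-decaying memory sequence would then solve the homogeneous recursion with $(a,\theta)=(0,1)$, contradicting T1.

Normalize the solution so that $\max_n(|s_n|^2+|\nu_n|^2)=1/25$. This maximum is attained in every iteration. For $s\in\mathbb R^{m-1}$, put

$$\phi(s)=\tfrac a2\chi(\|s\|)\|s\|^2+H(s),\qquad h(s)=\sqrt\theta\,\chi(\|s\|)\,s.$$

On $\|s\|\le1/5$, these agree coordinatewise with the data defining (7). Inequality (6) gives $\|s\|^2\le16R/\theta$ and $\|as+\sqrt\theta\,\nu\|^2\le R$. Hence $\|\nu\|^2\le34R/\theta^2$, and

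$$R\ge\frac{\theta^2}{50}\big(\|s\|^2+\|\nu\|^2\big).\tag{8}$$

If $m=3$, identify $\mathbb C$ with $\mathbb R^2$. Then (8) gives $R^t\ge\theta^2/1250$ for every $t$.

If $m=2$, the real and imaginary parts give two runs. In each iteration, at least one of them has $R^t\ge\theta^2/2500$. One of the two therefore satisfies this bound in at least half of the first $T$ iterations.

For $k=1$ we have $|\nu_{n-1}|=|\nu_n|$, so the same argument applies to the pairing in Remark 2. $\square$

### B.2 Proof of Lemma 3

We use Chebyshev's extremal inequality. A real polynomial $\pi$ of degree at most $D$ satisfies

$$|\pi(0)|\le\Big(\frac{1+\sqrt{\theta_0}}{1-\sqrt{\theta_0}}\Big)^{D}\max_{[\theta_0,1]}|\pi|.$$

For $\theta_0\le1/4$, the base is at most $\exp(3\sqrt{\theta_0})$.

For each $\theta\in[\theta_0,1]$, some power of $M(-1,\theta)$ has norm below one, and the same power does so in a neighborhood of $\theta$. Compactness therefore gives a constant $K$ that bounds all entries of $M(-1,\theta)^j$, uniformly in $j$ and $\theta$.

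By (7), these entries are polynomials in $\theta$ of degree at most $jk$. Hence every entry of $M(-1,0)^j$ has modulus at most $K\exp(3jk\sqrt{\theta_0})$. Taking $j$th roots and letting $j\to\infty$ gives

$$\operatorname{spr}M_P\le\operatorname{spr}M(-1,0)\le\exp(3k\sqrt{\theta_0}).\qquad\square$$

### B.3 Proof of Lemma 4

Choose an eigenvalue $\zeta$ of $M_P$ with $1\le|\zeta|\le\exp(q)$. It generates a two-sided complex solution of (2a) on $-s^2/2$, with queries $\xi_{n+k}=\zeta\xi_n$ and with memory bounded at negative times. As in Section B.1, T1 shows that the queries do not all vanish. Normalize so that $\max_{0\le n<k}|\xi_n|=1$.

Set

$$J=\max\{1,\lfloor1/q\rfloor\},\qquad I=\lceil T/J\rceil\le1+2qT,\qquad\varepsilon=I^{-1/2}.$$

Fix a coercive function $\omega$ on $\mathbb C=\mathbb R^2$ that has a bounded Lipschitz gradient and equals $-|\xi|^2/2$ on the unit disc. For $s\in\mathbb C^I$, put

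$$\phi(s)=\varepsilon^2\sum_{i=1}^I\omega(s^i/\varepsilon),\qquad h\equiv0,$$

and take the $\nu$-memory to be zero. Since $I\varepsilon^2=1$, the gradient bound and smoothness constant of $\phi$ are absolute. So is its gap at any point with all $|s^i|\le\varepsilon$.

Start block $i$ on the solution

$$s_n^i=\varepsilon|\zeta|^{1-iJ}\xi_n.$$

In iteration $t$, the largest modulus of this solution is $\varepsilon|\zeta|^{t+1-iJ}$. It therefore stays in the quadratic region for all $t\le iJ-1$. The blocks evolve independently, so later behavior of one block does not affect another.

For $(i-1)J\le t\le iJ-1$, the largest modulus is at least $\varepsilon\exp(-q(J-1))\ge\varepsilon\exp(-1)$. In the quadratic region, the gradient of the block is $-s^i$. These intervals cover all $0\le t<T$, so

$$R^t\ge\frac{\varepsilon^2}8\ge\frac1{8(1+2qT)}.$$

Finally, $\|s_n\|\le1$ for $n\le0$, which gives the assertion about negative times. $\square$

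## C Proof of Theorem 2

Constants $C$ in this section depend only on $L$ and $m$. All multipliers lie in $[-\Lambda,2\Lambda]^m$. On that set, $\nabla_v\mathcal L$ is bounded by $\hat L$ and is $\hat L$-Lipschitz in each argument.

### C.1 Auxiliary Functions

Define

$$K(v,w;\lambda)=\mathcal L(v;\lambda)+\tfrac p2\|v-w\|^2-\tfrac r2\|\lambda\|^2.$$

It is strongly convex in $v$ with modulus $\kappa=10\hat L$. Let $D(w;\lambda)=\min_{v\in\mathcal V}K$, with minimizer $v^*(w;\lambda)$. Let $P(w)=\max_{\lambda\in\mathcal B}D(w;\lambda)$, with saddle point $(\bar v(w),\lambda^*(w))$. Put

$$\mu_n=\bar\lambda_{n-1}+\frac{\bar\lambda_n-\bar\lambda_{n-1}}\gamma,\qquad E_n(w)=P(w)-D(w;\bar\lambda_n)+\tfrac r2\|\mu_n-\lambda^*(w)\|^2.$$

We claim that $\sqrt{E_n}$ is $\sqrt p$-Lipschitz.

For $\lambda\in\mathcal B$, the function $P-D$ has gradient $p(v^*-\bar v)$ in $w$, and it is at least $\frac\kappa2\|v^*-\bar v\|^2$. Its square root is therefore $p/\sqrt{2\kappa}$-Lipschitz.

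For two centers, strong monotonicity of the saddle operator gives

$$\kappa\|\Delta\bar v\|^2+r\|\Delta\lambda^*\|^2\le p\langle\Delta w,\Delta\bar v\rangle.$$

Hence $\frac r2\|\Delta\lambda^*\|^2\le\frac{p^2}{8\kappa}\|\Delta w\|^2$. The claim follows because $5p^2/(8\kappa)\le p$.

### C.2 Descent of the Potential Function

Write

$$S_n=\|v_{n+1}-v_n\|^2,\qquad U_n=\|\bar\lambda_{n+1}-\lambda_n\|^2,\qquad W_n=p\|v_{n+1}-w_n\|^2.$$

Define the nonnegative errors

$$\begin{aligned}e_{n+1}&=K(v_{n+1},w_n;\bar\lambda_{n+1})-D(w_n;\bar\lambda_{n+1}),\\ e_n'&=K(v_{n+1},w_n;\bar\lambda_n)-D(w_n;\bar\lambda_n),\\ e_n''&=K(v_{n+1},w_n;\lambda^*(w_n))-P(w_n).\end{aligned}$$

**Dual step.** The point $\bar\lambda_{n+1}$ maximizes $K(v_{n+1},w_n;\cdot)-\frac1{2\tau}\|\cdot-\lambda_n\|^2$ over $\mathcal B$. Compare it with $\xi=(1-\gamma)\bar\lambda_n+\gamma\lambda^*$, where $\lambda^*=\lambda^*(w_n)$. We have

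$$\xi-\bar\lambda_{n+1}=\gamma(\lambda^*-\mu_{n+1}),\qquad\xi-\lambda_n=\gamma\big(\lambda^*-(1-\tfrac\gamma2)\mu_n-\tfrac\gamma2\bar\lambda_n\big).$$

Strong concavity of $K$ contributes $\frac r2\gamma(1-\gamma)\|\bar\lambda_n-\lambda^*\|^2$. Since $\gamma\le1/2$, this absorbs the term $\frac{r\gamma}4\|\bar\lambda_n-\lambda^*\|^2$ obtained by applying convexity to $\frac1{2\tau}\|\xi-\lambda_n\|^2$. Therefore

$$E_{n+1}(w_n)\le(1-\tfrac\gamma2)E_n(w_n)+e_{n+1}-\tfrac12e_n'-\gamma e_n''-\tfrac{\hat L}2U_n.\tag{9}$$

The Lipschitz claim and Young's inequality give

$$(1-\tfrac\gamma2)E_n(w_n)\le E_n(w_{n-1})+\frac{2\beta^2}\gamma W_{n-1}.\tag{10}$$

**Primal step.** By the optimality condition for $v_{n+1}$, the vector

$$\nabla_v\mathcal L(v_{n+1};\bar\lambda_{n+1})-\nabla_v\mathcal L(v_n;\lambda_n)$$

is a subgradient at $v_{n+1}$ of $K(\cdot,w_n;\bar\lambda_{n+1})$ restricted to $\mathcal V$. Strong convexity gives

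$$e_{n+1}\le\tfrac{\hat L}{10}(S_n+U_n).\tag{11}$$

Next pass from $v_n$ to $v_{n+1}$ through $v^*(w_{n-1};\bar\lambda_n)$ and $v^*(w_n;\bar\lambda_n)$. Since $v^*$ is $p/\kappa$-Lipschitz in $w$,

$$\hat LS_n\le\tfrac35(e_n+e_n')+\tfrac13\beta^2W_{n-1}.\tag{12}$$

**Center step.** Use $\bar v(w_n)$ as a candidate in the minimization defining $P(w_{n+1})$. This gives

$$P(w_{n+1})\le P(w_n)-\tfrac\beta4W_n+\tfrac{p\beta}2\|v_{n+1}-\bar v(w_n)\|^2\le P(w_n)-\tfrac\beta4W_n+\gamma e_n''.\tag{13}$$

For $n\ge1$, define

$$\Phi_n=P(w_n)+E_n(w_{n-1})+e_n+\tfrac\beta8W_{n-1}.$$

Substitute (10) into (9), and eliminate $e_n'$ using (12). Add $e_{n+1}$ to both sides, and apply (11) and (13). Since $3\beta^2/\gamma=\beta/8$, we obtain

$$\Phi_{n+1}\le\Phi_n-\tfrac\beta8W_n-\tfrac{\hat L}4(S_n+U_n).\tag{14}$$

We have $\Phi_n\ge P(w_n)\ge\inf f$. Assumptions B1 and B2 give $\Phi_1\le\inf f+C$; here $r\|\mu_1-\lambda^*\|^2\le C$ because $r=\gamma^2\hat L$. Hence

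$$\sum_{n\ge1}(\gamma W_n+S_n+U_n)\le C.\tag{15}$$

### C.3 KKT Conditions

Testing the multipliers $0$ and $\Lambda$ times a coordinate vector in $P(w_n)\le\Phi_1$ bounds $\|\bar v(w_n)-w_n\|$ and bounds $c_i(\bar v(w_n))$ from above. Also $\|v_{n+1}-w_n\|\le\hat L/p$ and $c_i\ge-\delta$. Thus $|c_i(v_n)|\le C$ and $R(v_n,\lambda_n)\le C$ for all $n$.

Put $\varepsilon_n^2=W_n+S_n+U_n+r^2$. The two projection steps show that, at $(v_{n+1},\bar\lambda_{n+1})$,

$$\operatorname{dist}(-\nabla_v\mathcal L,N_{\mathcal V})\le C_1\varepsilon_n,\qquad\operatorname{dist}(c,N_{\mathcal B})\le C_1\varepsilon_n,$$

where $N$ denotes the normal cone.

Suppose $C_1\varepsilon_n<1/L$. Every positive multiplier then has $c_i\ge-1/L$. By B3,

$$\|\bar\lambda_{n+1}\|_1\le L(L+1/L)<\Lambda.$$

The upper bound on the multipliers is therefore inactive, and $R(v_{n+1},\bar\lambda_{n+1})\le C\varepsilon_n^2$. The function $\sqrt R$ is Lipschitz where $c$ and $\lambda$ are bounded. Consequently, $R(v_n,\lambda_n)\le C\varepsilon_n^2$.

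If $C_1\varepsilon_n\ge1/L$, the same inequality follows from $R\le C$. Summing with (15) yields

$$\frac1T\sum_{n<T}R(v_n,\lambda_n)\le C\Big(\frac1{\gamma T}+\gamma^4\Big)\le CT^{-4/5}.$$

### C.4 Membership in the Class

We have $\bar\lambda_n=(\lambda_n+\rho\bar\lambda_{n-1})/(1+\rho)$. Along a bounded two-sided solution, $\bar\lambda_n$ is therefore a convex combination of current and past queried multipliers. The safeguard condition follows.

Similarly, $w_0$ is a convex combination of the queries at times $n\le0$. Thus the initial memories in Theorem 1 satisfy $\|v_0-w_0\|\le4$ and $\lambda_{-1},\bar\lambda_{-1}\in\mathcal B$.

For T1, apply (14) to $\mathcal L=-u+\lambda u$ with $\mathcal V=\mathcal B=\mathbb R$. Its derivation used only the Lipschitz bounds, which still hold, and now $P\ge-r/2$. Hence $W_n,S_n,U_n\to0$ from every initial memory. Equations (4) then give $\lambda_n,\bar\lambda_n\to1$ and $u_n,w_n\to r\le1/4$.

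For T2, the update of $(v,w)$ on $-s^2/2$ is

$$\begin{pmatrix}1/p&1\\ \beta/p&1\end{pmatrix}.$$

This matrix is nonnegative and has a diagonal entry $1$, so its spectral radius is at least $1$. $\square$

## D Proof of Theorem 3

**Construction.** For $j\ge2$, put $r_j=8^{-j}$ and $\xi=(s-2^{-j})/r_j$. On the interval $|\xi|\le2j$, define

$$h=r_j^2\,\xi\,\chi\Big(\frac{|\xi|}{2j}\Big),\qquad\phi=r_j^3\Big(\frac{\xi^4}{12}-\frac{\xi^2}2\Big)\chi\Big(\frac{|\xi|}{2j}\Big).$$

These intervals are disjoint and contained in $(0,1)$. Elsewhere, set $h=0$ and $\phi=H$.

On interval $j$, the second derivatives of $h$ and $\phi$ are $\mathcal O(1/j)$ and $\mathcal O(j^2r_j)$. Their values and first derivatives tend to zero as $j\to\infty$. Lemma 1 therefore gives one fixed problem with $m=2$.

Start at rest with $(u,\sigma)=(0,1)$. This pair stays fixed.

**Reduction to an Euler scheme.** Fix $j$, and write $r=r_j$ and $\nu=r\omega$. Where $|\xi|\le j$,

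$$G\triangleq\phi'+\nu h'=r^2(\xi^3/3-\xi+\omega),\qquad h=r^2\xi.$$

Define

$$\hat s_n=s^\circ-\gamma_1\sum_{i<n}G_i,\qquad\hat\nu_n=\nu^\circ+\gamma_2\sum_{i<n}h_i.$$

The limits in the definition of consistency are approached geometrically. Unrolling (2) therefore gives

$$|s_n-\hat s_n|\le C\max_{i<n}|G_i|,\qquad|\nu_n-\hat\nu_n|\le C\max_{i\le n}|h_i|,$$

where $C$ depends only on the method.

Let $X_n=(\xi_n,\omega_n)$, and define $\hat X_n$ from $(\hat s_n,\hat\nu_n)$ by the same scaling. While the trajectory stays in a fixed compact set, and for $j$ large,

$$X_n=\hat X_n+\mathcal O(r),\qquad\hat X_{n+1}=\hat X_n+rF(\hat X_n)+\mathcal O(r^2),\tag{16}$$

where

$$F(\xi,\omega)=\big(-\gamma_1(\xi^3/3-\xi+\omega),\ \gamma_2\xi\big).$$

The constants in (16) do not depend on $j$ or $n$.

**Trapping.** The flow of $F$ is van der Pol's equation,

$$\ddot\xi+\gamma_1(\xi^2-1)\dot\xi+\gamma_1\gamma_2\xi=0.$$

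By Liénard's theorem [18, §3.8], for all $\gamma_1,\gamma_2>0$ it has an asymptotically stable periodic orbit $\Gamma$ that avoids the origin.

Let $\Gamma_d$ be the closed $d$-neighborhood of $\Gamma$. Choose $d>0$, $t_0>0$ and a compact set $\mathcal K\not\ni0$ such that solutions starting in $\Gamma_d$ stay in $\mathcal K$ and lie in $\Gamma_{d/2}$ after time $t_0$. Let $\mathcal K'\not\ni0$ be a compact neighborhood of $\mathcal K$.

By (16) and Gronwall's inequality, a trajectory with $\hat X_n\in\Gamma_d$ stays within $\mathcal O(r)$ of the flow for the next $\lceil t_0/r\rceil$ steps. For large $j$, it therefore remains in $\mathcal K'$ during these steps, and $\hat X$ returns to $\Gamma_d$. By induction, every run started at rest in $\Gamma_d$ stays in $\mathcal K'$ forever.

For large $j$, the set $\mathcal K'$ lies in the region $|\xi|\le j$, $|\nu|\le1/5$. The sums $\sum_{i<n}h_i$ are bounded, so the dual memory is bounded. Extending it backward as a constant, with zero inputs, shows that the safeguards are idle.

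The field $F$ has no zero in $\mathcal K'$. Inequality (6) therefore gives $R(y_n,\lambda_n)\ge c_0r^4$ for all $n$, with $c_0>0$.

If the method passes T1, small perturbations of $(u,\sigma)=(0,1)$ remain small for all time. By Lemma 1, they do not affect $(s,\nu)$. This gives an open set of starting points. $\square$
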